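# Coupling Compression in Arbitrary Metric Spaces: Resistance Sampling for Personalized Federated Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Personalized federated learning often couples $K$ clients through an energy $\sum_{i<j}\omega_{ij}d^2(z_i,z_j)$ on a possibly curved structure space. We characterize, for every metric space, how far these $\mathcal O(K^2)$ terms can be compressed. The answer is governed by the number $b$ of bits per point needed to record approximately which pairs are close at one scale. Sampling $\widetilde{\mathcal O}(Kb)$ pairs by effective resistance, a rule that ignores the geometry, preserves the energy of all profiles at once. Conversely, for worst-case weights, any summary fixed before the profile is seen needs $\widetilde\Omega(Kb)$ bits. The bounds match up to polylogarithmic and accuracy-dependent factors and a squaring of the distortion.

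Near-linearly many couplings give relative error $\varepsilon$ on spheres, hyperbolic spaces and trees, independently of dimension. Gaussian covariances under the Fisher–Rao metric admit no such dimension-free bound, and Wasserstein space over $\mathbb R^3$ requires quadratic size. For nonnegative local losses, the compressed game is an exact potential game that approximately preserves both the potential and the clients' total incentive to deviate.

## 1. Introduction

Personalized Federated Learning (PFL) trains one model per client and shares information through coupling penalties. When clients observe different modalities, their parameters cannot be compared directly. Wang et al. (2026) therefore map each model into a metric structure space and penalize squared distances on shared modalities. The result is an exact potential game with quadratically many couplings.

Their solver, GeoEvo, replaces each client's neighbors by one Fréchet prototype. This brings communication down to $\mathcal O(K)$ but changes the objective, and they leave the reduction of the resulting residual to future work. In Euclidean space, spectral sparsification already gives arbitrarily small relative error with near-linearly many couplings (Spielman & Srivastava, 2011). Its proof uses matrix concentration, so it does not apply to the curved spaces that motivate the game.

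This raises a basic question: *in which geometries can quadratically many couplings be replaced by near-linearly many, and how should the replacement depend on the geometry?* We show that the geometry determines how many couplings are needed, but need not influence how they are sampled. Compressing the **weights** for all profiles costs essentially as much as compressing the **distances** within one profile. Effective-resistance sampling attains this cost in every metric space.

We make three contributions. (i) **General Characterization.** We prove a sampling theorem and a converse for arbitrary metric spaces (Theorems 4.2 and 4.3). Together they show that resistance sampling competes with every profile-independent summary, up to the losses stated in the abstract (Corollary 4.4). (ii) **Equilibrium Preservation.** For nonnegative losses, the sampled game has approximately the same potential and total Nash gap as the original (Theorem 4.6). No convexity, smoothness or drift assumption is needed. (iii) **Geometric Classification.** We bound the cost for standard structure spaces, finding dimension-free, dimension-dependent and incompressible cases (Section 5).

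## 2. Problem Formulation

Throughout, $K\ge2$ and metric spaces have at least two points. We write $\log$ for the base-two logarithm and $C,c>0$ for absolute constants.

### 2.1. The Identity-Aware Potential Game

We use the game of Wang et al. (2026), with one metric space $(\mathcal Z_m,d_m)$ for each of $M$ modalities. Client $k$ holds modalities $\mathcal M_k$ and chooses $\theta_k$ from an arbitrary set $\Theta_k$. This choice determines a loss $F_k(\theta_k)\ge0$ and representations $z_k^m\in\mathcal Z_m$ for $m\in\mathcal M_k$. Given $\lambda>0$ and symmetric weights $\omega_{kj}\ge0$, its cost at the profile $W=(\theta_1,\dots,\theta_K)$ is

$$J_k(\theta_k;W_{-k})=F_k(\theta_k)+\frac\lambda2\sum_{j\ne k}\ \sum_{m\in\mathcal M_k\cap\mathcal M_j}\omega_{kj}\,d_m^2(z_k^m,z_j^m).$$

Let $\omega^m$ be the restriction of $\omega$ to the $K_m$ holders of modality $m$. The game has the exact potential

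$$V(W)=\sum_kF_k(\theta_k)+\frac\lambda2\sum_m\mathcal E_{\omega^m}(z^m),$$

where the *coupling energy* on a metric space $(\mathcal Z,d_{\mathcal Z})$ is

$$\mathcal E_\omega(z)=\sum_{i<j}\omega_{ij}\,d_{\mathcal Z}^2(z_i,z_j).\tag{1}$$

We first study Eq. (1) for a single space and return to the game in Section 4.3.

### 2.2. Limitations of Existing Compressions

**Example 2.1** (Information Lost by a Prototype). Let $K$ be even, let all weights equal one, and let $\mathcal Z$ be a star with $K$ unit legs. Clients at distinct tips have energy $2K(K-1)$. Clients split evenly between two tips have energy $K^2$. In both profiles the Fréchet mean is the center, at distance one from every client. A shared prototype and the distances to it thus leave the energy uncertain by a factor $2-2/K$.

**Euclidean Reduction.** Every $K$-point metric embeds in Hilbert space with distortion $\mathcal O(\log K)$ (Bourgain, 1985). A spectral sparsifier therefore preserves Eq. (1) in any space, but this argument only gives a factor $\mathcal O(\log^2K)$.

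### 2.3. Two Compression Problems

**Definition 2.2** (Compressing the Weights). Weights $\tilde\omega$ form a *$\kappa$-sparsifier* of $\omega$ over $\mathcal Z$ if

$$\kappa^{-1}\mathcal E_\omega(z)\le\mathcal E_{\tilde\omega}(z)\le\kappa\,\mathcal E_\omega(z)\qquad\text{for all }z\in\mathcal Z^K.$$

More generally, a *summary with distortion $D\ge1$* encodes each symmetric $0/1$ weight matrix $\omega$ by a string of $B$ bits. Given that string and any $z\in\mathcal Z^K$, a decoder must return a value in $[\mathcal E_\omega(z),D\mathcal E_\omega(z)]$. Let $B_D(K)$ be the least possible $B$.

Encoders and decoders may depend on $\mathcal Z$ and use unlimited computation. Summaries therefore include finitely described networks of auxiliary prototypes, whose positions the decoder optimizes after seeing $z$. A rescaled $\kappa$-sparsifier has distortion $\kappa^2$ in this sense.

**Definition 2.3** (Compressing the Distances). Fix $\alpha>1$. A family of graphs on $[n]$ is an *$\alpha$-codebook* if, for every $z\in\mathcal Z^n$ and $\rho>0$, some graph in the family contains

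- every pair with $d_{\mathcal Z}(z_i,z_j)\ge\alpha\rho$, and
- no pair with $d_{\mathcal Z}(z_i,z_j)\le\rho$.

Let $H_\alpha(n)$ be the smallest size of such a family. The *description rate* of $\mathcal Z$ is

$$b_\alpha(K)=\max\Big\{1,\ \max_{n\le K}\frac{\log H_\alpha(n)}{n}\Big\}.$$

The rate lies between $1$ and $K$. Its definition involves neither weights nor energies.

## 3. Methodology

### 3.1. Resistance Sampling

We use the sampler of Spielman & Srivastava (2011) without modification. Let $\mathbf L$ be the Laplacian of a nonzero $\omega$. Each edge $e=ij$ of positive weight has effective resistance

$$R_e=(\mathbf 1_i-\mathbf 1_j)^\top\mathbf L^{+}(\mathbf 1_i-\mathbf 1_j).$$

The sum $\nu=\sum_e\omega_eR_e$ equals $\operatorname{rank}\mathbf L\le K-1$.

The sampler draws $N$ independent edges with probabilities $p_e=\omega_eR_e/\nu$. Each draw of $e$ adds $\nu/(NR_e)$ to $\tilde\omega_e$. The structure space affects only the choice of $N$.

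### 3.2. The Sparse Game

Approximating $V$ alone does not control the incentives of $K$ separate deviations. We therefore sample from a graph that contains both a current and a deviating copy of each client.

**Algorithm 1** Sparse Identity-Aware Game

1. For each modality $m$, form a graph with vertices $i,i'$ for every holder $i$. For every ordered pair $i\ne j$, give the edge $i'j$ weight $\omega_{ij}$.
2. Apply resistance sampling to this graph, obtaining weights $\hat\omega_{i'j}$.
3. Set $\tilde\omega^m_{ij}=(\hat\omega_{i'j}+\hat\omega_{j'i})/2$.
4. Define $\tilde J_k$ and $\tilde V$ by replacing each $\omega^m$ with $\tilde\omega^m$.

A *link* is a pair of clients together with a modality for which $\tilde\omega^m_{ij}>0$. Links are drawn once, and representations are exchanged only along them. The new weights are symmetric, so $\tilde V$ is an exact potential for the costs $\tilde J_k$.

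## 4. Theoretical Analysis

### 4.1. Sampling in an Arbitrary Metric Space

For a profile with $\mathcal E_\omega(z)>0$, define the normalized length of an edge $e=ij$ by

$$g_z(e)=\frac{d_{\mathcal Z}(z_i,z_j)}{\sqrt{R_e\,\mathcal E_\omega(z)}}.$$

Our main technical result is that the level sets of $g_z$ have short approximate descriptions.

**Lemma 4.1** (Entropy of Long Edges). *Fix $\mathcal Z$, $\omega$, $\alpha>1$, $0<\gamma\le1/10$ and $0<\delta\le1$. Put $\ell=1+\log K$ and $\beta=\alpha(1+\gamma)(1+4\gamma)$. There is a family $\mathcal F_\delta$ of edge sets with*

$$\ln|\mathcal F_\delta|\le\frac{\Lambda}{\delta^2},\qquad \Lambda=\frac{C\,(b_\alpha(K)+\ell)\,\ell^4}{\gamma^3},$$

*such that every profile of positive energy has some $F\in\mathcal F_\delta$ satisfying*

$$\{e:g_z(e)\ge\beta\delta\}\subseteq F\subseteq\{e:g_z(e)>\delta\}.$$

*Proof Sketch.* At every scale, we group the clients into small clusters and attach a real-valued bump function to each cluster. The total Dirichlet energy of all bumps is small. A perceptron argument describes them using few electrical potentials, and only clusters with a nonempty description can touch a long edge. The codebook is then applied to the centers of these few clusters. $\square$

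**Theorem 4.2** (Metric Sparsification). *Let $\mathcal Z$ be any metric space, $\omega$ any nonnegative weights, $\alpha>1$ and $\varepsilon,\zeta\in(0,1/2]$. If*

$$N\ge C\,\alpha^2\,K\,b_\alpha(K)\,\varepsilon^{-5}\log^6\frac{\alpha K}{\varepsilon\zeta},$$

*then with probability at least $1-\zeta$, resistance sampling returns a $(1+\varepsilon)\alpha^2$-sparsifier of $\omega$ over $\mathcal Z$.*

### 4.2. A Converse for All Summaries

**Theorem 4.3** (Necessity of the Description Rate). *Let $\mathcal Z$ be any metric space, $\alpha>1$ and $0<\eta\le1/2$. If $1\le D<(1-\eta)\alpha^2$, then*

$$B_D(K)\ge\frac{c\,\eta^2K\,b_\alpha(K)}{\log^2K}.$$

*Proof Sketch.* A large rate forces a graph with many edges whose lengths can be made long or short in any pattern. Exponentially many subgraphs of this graph then have distinguishable energies. $\square$

Combining the theorems eliminates the rate.

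**Corollary 4.4** (Universality of Resistance Sampling). *For every metric space, every $D\ge1$, all nonnegative weights and all $\varepsilon,\zeta\in(0,1/2]$, resistance sampling with*

$$N\ge C\,D\,B_D(K)\,\varepsilon^{-7}\log^8\frac{DK}{\varepsilon\zeta}$$

*returns a $(1+\varepsilon)D$-sparsifier with probability at least $1-\zeta$.*

*Proof.* Take $\alpha^2=(1+\varepsilon/3)D$ and $\eta=\varepsilon/6$. Theorem 4.3 gives $Kb_\alpha(K)\le C\varepsilon^{-2}B_D(K)\log^2K$. Apply Theorem 4.2 with accuracy $\varepsilon/3$. $\square$

In particular, if any family of summaries achieves near-linear size at every fixed accuracy, then so does resistance sampling.

*Remark* 4.5 (The Squaring Cannot Be Removed in General). Let $\mathcal Z$ have nonzero distances in $\{1,2\}$ and contain every finite metric of this kind. A spectral sparsifier approximates the Hilbert energy $\sum\omega_{ij}\mathbf 1[z_i\ne z_j]$. It therefore gives a near-linear summary with distortion arbitrarily close to $4$.

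Now approximate the complete graph by any weighted graph with $o(K^2)$ edges. Make its edges short and all other pairs long, and then do the reverse. The ratio of the two graphs' energies changes by $16-o(1)$, so $\kappa\ge4-o(1)$.

### 4.3. Preservation of Equilibria

The total Nash gap, which vanishes exactly at Nash equilibria, is

$$\operatorname{Gap}(W)=\sum_k\Big[J_k(\theta_k;W_{-k})-\inf_{\theta\in\Theta_k}J_k(\theta;W_{-k})\Big].$$

Define $\widetilde{\operatorname{Gap}}$ in the same way for the sparse game.

**Theorem 4.6** (Sparse Potential Game). *Let $F_k\ge0$ and $\varepsilon,\zeta\in(0,1/2]$. Write $b^m$ for the rate $b_{1+\varepsilon/5}(2K_m)$ of $\mathcal Z_m$. Run Algorithm 1 with*

$$\Big\lceil C\,K_m\,b^m\,\varepsilon^{-5}\log^6\frac{KM}{\varepsilon\zeta}\Big\rceil$$

*samples for modality $m$. With probability at least $1-\zeta$, the following hold.*

*(i) For every profile $W$,*

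$$\frac{V(W)}{1+\varepsilon}\le\tilde V(W)\le(1+\varepsilon)V(W),\qquad\big|\operatorname{Gap}(W)-\widetilde{\operatorname{Gap}}(W)\big|\le4\varepsilon V(W).$$

*(ii) Along any sequence of unilateral moves that do not increase the mover's sparse cost, $V(W^t)\le(1+\varepsilon)^2V(W^s)$ for all $s\le t$.*

*(iii) Suppose sparse best responses exist, and at each step a uniformly random client plays one. For every integer $T\ge1$,*

$$\frac1{KT}\sum_{t<KT}\mathbb E\operatorname{Gap}(W^t)\le\Big(\frac2T+9\varepsilon\Big)V(W^0).$$

Part (ii) allows arbitrary proposals, including evolutionary ones, under sequential monotone selection. The compression error does not accumulate over time. In part (iii), every $K$ steps transmit two representations per link in expectation.

*Complete proofs appear in Appendices B and C.*

## 5. Instantiations

A metric has *negative type* if its square root embeds isometrically in Hilbert space. Examples are trees, $L_p$ for $1\le p\le2$, and spheres and real hyperbolic spaces with their geodesic distances (Faraut & Harzallah, 1974; Deza & Laurent, 1997). This class contains two Fisher–Rao geometries: categorical distributions form part of a sphere, and isotropic Gaussians form a hyperbolic space.

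For centered Gaussians on $\mathbb R^r$ with general covariances, the Fisher–Rao distance is

$$d^2(A,B)=\tfrac12\sum_{s=1}^r\ln^2\lambda_s(A^{-1}B).$$

**Theorem 5.1** (Compressible Geometries). *For $0<\gamma\le1$, the following bounds hold.*

| Structure space | Upper bound on $b_{1+\gamma}(K)$ |
|---|---|
| Normed space of dimension $q$ | $Cq\log(K/\gamma)$ |
| Negative type, any dimension | $C\gamma^{-2}\log^2(K/\gamma)$ |
| Doubling dimension $q\ge1$ | $(2/\gamma)^{Cq}\log K$ |
| Centered Gaussians on $\mathbb R^r$, Fisher–Rao | $Cr^2\log(Kr/\gamma)$ |

*Moreover, every metric space has $b_{2t}(K)\le CK^{1/t}\log K$ for each integer $t\ge1$.*

By Theorem 4.2, each fixed space in the table has $(1+\varepsilon)$-sparsifiers of size $K\operatorname{polylog}K$ for every fixed $\varepsilon$. The doubling row covers all compact connected Riemannian manifolds.

The last statement applies to $\ell_\infty$, which contains every finite metric. Hence a single graph with $\mathcal O(t^2K^{1+1/t}\log^7(tK))$ edges is a $6t^2$-sparsifier over **all metric spaces simultaneously**.

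**Theorem 5.2** (Obstructions).

*(i) In the $2$-Wasserstein space over $\mathbb R^3$, $B_D(K)=\Omega(K^2)$ for every fixed $D<3$. For every fixed $D\ge1$, $B_D(K)=\Omega(K^{1+1/(D+1)})$. The constants depend on $D$.*

*(ii) For infinitely many $r$, centered Gaussians on $\mathbb R^r$ with the Fisher–Rao metric satisfy*

$$B_{1+c}(K)\ge c\,K\min\{K,\ r^{c/\log\log r}\}\qquad\text{for all }K\ge2.$$

Hyperbolic space and the Gaussian covariance manifold are both nonpositively curved. Only the first admits dimension-free compression at every accuracy.

*Complete proofs appear in Appendix D.*

## 6. Conclusion

The cost of compressing a coupling energy is governed by the description rate of its structure space. Resistance sampling attains this cost in every geometry, up to the factors in Corollary 4.4. It yields a fixed sparse potential game whose equilibria approximately solve the original game.

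The results have three limits. The converse concerns worst-case weights and summaries chosen in advance, so it does not constrain a server that retains all weights and recomputes messages each round. The equilibrium guarantee controls the sum of the clients' incentives, not each one separately. Finally, we have not optimized the powers of $\log K$ and $1/\varepsilon$, and our bounds for Gaussian covariances leave a gap in their dependence on $r$.

## A. Related Works

### A.1. Coupled Personalized Learning

Pairwise penalties are standard in federated multi-task and decentralized learning (Smith et al., 2017; Vanhaesebrouck et al., 2017). Wang et al. (2026) formulate them on general metric spaces as a potential game in the sense of Monderer & Shapley (1996). They bound the prototype residual in the Euclidean case.

### A.2. Sparsification

Cut and spectral sparsifiers treat two-point and Hilbert targets (Benczúr & Karger, 1996; Spielman & Srivastava, 2011; Batson et al., 2012). Their bounds are sharper than ours in those cases.

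Extensions cover hypergraphs (Kapralov et al., 2021), sums of norms in finite dimension (Jambulapati et al., 2023), and nonlinear directed Laplacians of real signals (Yoshida, 2026). Brakensiek & Guruswami (2025) characterize sparsification of constraint systems by non-redundancy, a result similar in spirit to ours. Mendel & Naor (2015) study constant-factor approximation of the uniformly weighted energy in nonlinear spaces.

We know of no earlier characterization for arbitrary metric targets and weights, and no earlier near-linear $(1+\varepsilon)$-sparsifier for general weights over hyperbolic spaces or trees.

### A.3. Borrowed Techniques

Decomposition into level sets follows Bourgain et al. (1989). We use the ball carving of Linial & Saks (1993) and the conversion of perceptron bounds into covering bounds (Zhang, 2002). Lemma C.1 is the disambiguation argument of Alon et al. (2021). Counting lower bounds for graph summaries appear in Andoni et al. (2016).

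Definition 2.3 is a single-scale form of metric compression, for which Indyk & Wagner (2017) give sharper Euclidean bounds. The use of induced matchings in Theorem 5.2(ii) adapts an idea from matching lower bounds (Goel et al., 2012).

## B. Appendix for the Sampling Theorem

**Notation.** Orient the edges arbitrarily. For $f:[K]\to\mathbb R$ and $e=ij$, write $\nabla_ef=f(i)-f(j)$ and $\mathcal D(f)=\sum_e\omega_e(\nabla_ef)^2$. The electrical potential $u_e=\mathbf L^+(\mathbf 1_i-\mathbf 1_j)$ satisfies

$$f^\top\mathbf Lu_e=\nabla_ef,\qquad\mathcal D(u_e)=R_e.\tag{2}$$

For a profile of positive energy, put $d(i,j)=d_{\mathcal Z}(z_i,z_j)/\sqrt{\mathcal E_\omega(z)}$. This is a pseudometric with $\sum_e\omega_ed(e)^2=1$, and $g_z(e)=d(e)/\sqrt{R_e}$.

The function $f=d(i,\cdot)$ has $\mathcal D(f)\le1$. Eq. (2) and Cauchy–Schwarz therefore give $g_z\le1$.

### B.1. Proof of Lemma 4.1

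For $\rho\in(1+\gamma)^{\mathbb Z}$, let

$$E_\rho=\{e:\ \rho/(1+\gamma)<\delta\sqrt{R_e}\le\rho\}.$$

These classes partition the edges and do not depend on $z$. Fix $z$. We carry out Steps 1–3 for every nonempty class, with $a=a_\rho=\gamma\rho/\ell$.

**Step 1: Remove tiny distances.** On the complete graph, give a pair length $0$ if $d(i,j)<a/(4K)$ and length $d(i,j)$ otherwise. Let $d_\rho$ be the shortest-path pseudometric. A simple path has fewer than $K$ edges, so

$$d-a/4\le d_\rho\le d.$$

**Step 2: Form clusters.** We partition $[K]$ in phases. At the start of a phase, all unclustered clients are available.

Choose an available client $x$, and let $B(s)$ be the set of available clients within $d_\rho$-distance $s$ of $x$. Take the least integer $h\ge0$ with $|B((h+1)a)|\le2|B(ha)|$. Then $h\le\log K$. Make $Q=B(ha)$ a cluster with center $x_Q=x$, and make all of $B((h+1)a)$ unavailable for this phase. Repeat until no client is available.

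Each phase clusters at least half of the remaining clients, so there are at most $\ell$ phases. Distinct clusters of one phase are at $d_\rho$-distance greater than $a$.

For each cluster define

$$f_Q(i)=\max\{0,\ a/2-d_\rho(i,Q)\}.$$

This function equals $a/2$ on $Q$, and

$$f_Q(i)>0\quad\Longrightarrow\quad d(i,x_Q)\le a\log K+a/2+a/4\le\gamma\rho.\tag{3}$$

Within one phase the supports are disjoint. Thus at most two functions per phase vary across a given edge $e$, each by at most $\min\{d_\rho(e),a\}$. It follows that

$$\sum_Q\mathcal D(f_Q)\le2\ell\sum_e\omega_e\min\{d_\rho(e),a_\rho\}^2.$$

We now sum $\min\{d_\rho(e),a_\rho\}^2$ over $\rho$ for a fixed edge with $d(e)>0$.

- Scales with $a_\rho>4Kd(e)$ contribute zero, by Step 1.
- There are $\mathcal O(\ell/\gamma)$ scales with $d(e)\le a_\rho\le4Kd(e)$. Each contributes at most $d(e)^2$.
- Scales with $a_\rho<d(e)$ contribute a geometric series of sum $\mathcal O(d(e)^2/\gamma)$.

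Since $\sum_e\omega_ed(e)^2=1$, we conclude that

$$\sum_\rho\sum_Q\mathcal D(f_Q)\le C\ell^2/\gamma.\tag{4}$$

**Step 3: Approximate the bumps.** Put $\tau=a/8$ and $\bar R=\rho^2/\delta^2$, so that $R_e\le\bar R$ on $E_\rho$. For each cluster, start from $\hat f_Q=0$. While some $e\in E_\rho$ has $|\nabla_e(f_Q-\hat f_Q)|>\tau$, add $\pm(\tau/\bar R)u_e$ to $\hat f_Q$, using the sign of that difference.

By Eq. (2), each update decreases $\mathcal D(f_Q-\hat f_Q)$ by at least

$$\frac{2\tau^2}{\bar R}-\frac{\tau^2R_e}{\bar R^2}\ \ge\ \frac{\tau^2}{\bar R}=\frac{\gamma^2\delta^2}{64\ell^2}.$$

By Eq. (4), the number of updates over all clusters and scales is at most

$$T=C\ell^4/(\gamma^3\delta^2).$$

At termination,

$$|\nabla_e(f_Q-\hat f_Q)|\le a/8\qquad\text{for all }e\in E_\rho.\tag{5}$$

Call a cluster *active* if it received an update. If scale $\rho$ has $n_\rho$ active clusters, then $n_\rho\le K$ and $\sum_\rho n_\rho\le T$.

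**Step 4: Encode.** List the updates cluster by cluster. For each update, record its edge, its sign, and whether it begins a new cluster. There are at most $2^{C\ell T}$ such lists. An edge determines its scale, and the scale determines the step size. The list therefore determines every active $\hat f_Q$ without reference to $z$.

Fix minimum $\alpha$-codebooks in advance. For each scale with $n_\rho\ge1$, also record a codebook graph $G_\rho$ for the active centers, in their listed order, at normalized threshold $(1+2\gamma)\rho$. Given the list, there are at most $2^{b_\alpha(K)T}$ choices. The total number of records is at most $\exp(\Lambda/\delta^2)$.

**Step 5: Decode.** Put $e=ij\in E_\rho$ into $F$ if there are active clusters $Q,Q'$ at scale $\rho$ with

$$\hat f_Q(i)-\hat f_Q(j)>a/4,\qquad\hat f_{Q'}(j)-\hat f_{Q'}(i)>a/4,\qquad QQ'\in G_\rho.$$

The set $F$ depends only on the record. Let $\mathcal F_\delta$ consist of all sets obtained in this way.

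Suppose $e\in F$. Eq. (5) gives $f_Q(i)>0$ and $f_{Q'}(j)>0$. The codebook gives $d(x_Q,x_{Q'})>(1+2\gamma)\rho$. By Eq. (3), $d(e)>\rho\ge\delta\sqrt{R_e}$. Hence $g_z(e)>\delta$.

Conversely, suppose $g_z(e)\ge\beta\delta$. Then $d(e)\ge\alpha(1+4\gamma)\rho$. Let $Q\ni i$ and $Q'\ni j$ be the clusters of its endpoints. Since $d(e)>2\gamma\rho$, Eq. (3) forces $f_Q(j)=f_{Q'}(i)=0$. By Eq. (5), both differences in the decoding rule are at least $3a/8$. In particular, both clusters are active. Finally,

$$d(x_Q,x_{Q'})\ge\alpha(1+4\gamma)\rho-2\gamma\rho\ge\alpha(1+2\gamma)\rho.$$

Thus $QQ'\in G_\rho$ and $e\in F$. $\square$

### B.2. Proof of Theorem 4.2

A profile of zero energy has zero length on every sampled edge, so we may assume positive energy. Write $P$ for expectation under $(p_e)$ and $P_N$ for the sample average. Then

$$Pg_z^2=\frac1\nu,\qquad\frac{\mathcal E_{\tilde\omega}(z)}{\mathcal E_\omega(z)}=\nu P_Ng_z^2.$$

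**Level sets.** Set $\gamma=\varepsilon/30$, $A=(1+\gamma)\beta^2$ and $\delta_s^2=(1+\gamma)^{-s}$. Let $S$ be the least integer with $\delta_S^2\le\gamma/(A\nu)$. Given $z$, take $F_s\in\mathcal F_{\delta_s}$ from Lemma 4.1 and define

$$h=\sum_{s=0}^{S-1}(\delta_s^2-\delta_{s+1}^2)\,\mathbf 1_{F_s}.$$

We claim that

$$h\le g_z^2\le A(h+\delta_S^2).\tag{6}$$

The first inequality holds because $e\in F_s$ implies $g_z(e)>\delta_s$. The second is immediate if $g_z(e)<\beta\delta_S$. Otherwise, let $s$ be the least index with $\beta\delta_s\le g_z(e)$. Since $g_z\le1<\beta$, we have $s\ge1$, and so $g_z(e)^2<A\delta_s^2$. Also $h(e)\ge\delta_s^2-\delta_S^2$. This proves Eq. (6).

**Concentration.** For a fixed edge set $F$, Bernstein's inequality gives

$$|(P_N-P)\mathbf 1_F|\le\gamma P\mathbf 1_F+\frac{2t}{\gamma N}$$

with probability at least $1-2e^{-t}$. Put $\Lambda'=\Lambda+\ln(2S/\zeta)$, and use $t=\Lambda'/\delta_s^2$ for the sets in $\mathcal F_{\delta_s}$. By a union bound, all these inequalities hold for $s<S$ with probability at least $1-\zeta$.

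On this event, since $\delta_s^2-\delta_{s+1}^2\le\gamma\delta_s^2$, every profile satisfies

$$|(P_N-P)h|\le\gamma Ph+\frac{2S\Lambda'}N.$$

Write $L=\log(\alpha K/(\varepsilon\zeta))$. Then $S\le CL/\varepsilon$ and $\Lambda'\le Cb_\alpha(K)L^5/\varepsilon^3$. The assumed sample size makes the last term at most $\gamma/(A\nu)$.

**Conclusion.** Eq. (6) gives $(1-\gamma)/(A\nu)\le Ph\le1/\nu$. Applying Eq. (6) again under $P_N$ yields

$$\frac{1-3\gamma}{A}\le\nu P_Ng_z^2\le(1+3\gamma)A.$$

Both $A/(1-3\gamma)$ and $(1+3\gamma)A$ are at most $\alpha^2e^{15\gamma}\le(1+\varepsilon)\alpha^2$. $\square$

## C. Appendix for the Converse and the Game

Call a graph $G$ *$\alpha$-shattered* if, for every $F\subseteq E(G)$, there are a profile and a number $\rho>0$ such that the edges of $F$ have length at least $\alpha\rho$ and all other edges of $G$ have length at most $\rho$.

### C.1. From Description Rate to Shattering

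**Lemma C.1** (after Alon et al., 2021). *Let $n\ge2$. If every $\alpha$-shattered graph on $[n]$ has at most $v$ edges, then $\log H_\alpha(n)\le4v\log^2n$.*

*Proof.* Each $(z,\rho)$ labels pairs as long (at least $\alpha\rho$), short (at most $\rho$) or undefined. For a class $\mathcal C$ of such labelings, let $s(\mathcal C)$ count the sets of pairs on which $\mathcal C$ realizes every long/short pattern. A nonempty class has $s\ge1$, and the full class has $s\le n^{2v}$.

Fix a pair $e$. Let $\mathcal C_0$ and $\mathcal C_1$ be the subclasses labeling it short and long. A set counted by either subclass omits $e$ and is counted by $\mathcal C$. If both count it, then $\mathcal C$ also counts its union with $\{e\}$. Hence $s(\mathcal C)\ge s(\mathcal C_0)+s(\mathcal C_1)$.

To encode a labeling, start with the full class and scan the pairs in a fixed order. Predict the label whose subclass has larger $s$, breaking ties by a fixed rule. If the true label is defined and differs, correct the prediction and pass to the corresponding subclass. Otherwise keep the class unchanged.

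The true labeling always remains in the class, and each correction at least halves $s$. There are therefore at most $2v\log n$ corrections. Their positions determine a total labeling that agrees with the true one wherever it is defined. There are at most $(n^2)^{2v\log n}$ possible sets of positions. $\square$

### C.2. From Shattering to Summary Size

**Lemma C.2.** *Suppose an $\alpha$-shattered graph has $v\ge1$ edges and $n\le K$ vertices. If $0<\eta\le1/2$ and $1\le D<(1-\eta)\alpha^2$, then $B_D(K)\ge c\eta^2v\lfloor K/n\rfloor$.*

*Proof.* First, $B_D(K)\ge\lfloor K/2\rfloor$ always holds. Two different subsets of a fixed matching are distinguished by a profile that separates only one matched pair, since one energy is zero and the other is positive.

Put $q=\lceil4/\eta\rceil$. If $v<q$, this first bound suffices. Otherwise choose $u=\lfloor v/q\rfloor\ge\eta v/10$ disjoint groups of $q$ edges. A *transversal* selects one edge from each group.

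By the Chernoff bound, a random transversal shares at least $\eta u$ edges with a fixed one with probability at most $(e/4)^{\eta u}$. Greedy selection therefore gives at least $(4/e)^{\eta u}$ transversals whose pairwise intersections are smaller than $\eta u$.

For two of them, $X\ne Y$, make $X\setminus Y$ long and all other edges short. With unit weights,

$$\mathcal E_X\ge(1-\eta)u\alpha^2\rho^2>Du\rho^2\ge D\,\mathcal E_Y.$$

Thus no answer is valid for both.

Finally, take $\lfloor K/n\rfloor$ disjoint copies of the graph and choose one of these transversals in each. Two different choices differ in some copy. Use the above profile on that copy and place all other clients at a single point. All choices must receive different summaries, which proves the bound. $\square$

**Proof of Theorem 4.3.** If $b_\alpha(K)=1$, use $B_D(K)\ge\lfloor K/2\rfloor$. Otherwise choose $n$ attaining the maximum in Definition 2.3. Lemma C.1 gives a shattered graph on $[n]$ with at least $nb_\alpha(K)/(4\log^2K)$ edges. Apply Lemma C.2 and $\lfloor K/n\rfloor\ge K/(2n)$. $\square$

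### C.3. Proof of Theorem 4.6

Apply Theorem 4.2 to each doubled graph, with $\alpha=1+\varepsilon/5$, accuracy $\varepsilon/5$ and failure probability $\zeta/M$. Since $(1+\varepsilon/5)^3\le1+\varepsilon$, all outputs are $(1+\varepsilon)$-sparsifiers with probability at least $1-\zeta$.

**(i)** Fix a modality. The energy of its doubled graph is

$$\Gamma(z',z)=\sum_{i\ne j}\omega_{ij}\,d_m^2(z_i',z_j)=\Gamma(z,z').$$

Let $\hat\Gamma$ be its sampled version. The weights $\tilde\omega^m$ give $\tilde\Gamma(z',z)=\frac12[\hat\Gamma(z',z)+\hat\Gamma(z,z')]$, which is within a factor $1+\varepsilon$ of $\Gamma(z',z)$. Taking $z'=z$ and using $F_k\ge0$ proves the bound on $\tilde V$.

For the same reason, $U(W',W)=\sum_kJ_k(\theta_k';W_{-k})$ is preserved within a factor $1+\varepsilon$ for all $W',W$. Now

$$\operatorname{Gap}(W)=U(W,W)-\inf_{W'}U(W',W).$$

Both terms lie in $[0,2V(W)]$, and each changes by at most $\varepsilon$ times its value.

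**(ii)** Such moves do not increase the exact potential $\tilde V$. Apply (i) at times $s$ and $t$.

**(iii)** Conditionally on $W^t$, the expected decrease of $\tilde V$ is $\widetilde{\operatorname{Gap}}(W^t)/K$. Since $\tilde V\ge0$, telescoping bounds the average expected sparse gap by $(1+\varepsilon)V(W^0)/T$. By (i) and (ii), passing to the original gap adds at most $4\varepsilon(1+\varepsilon)^2V(W^0)\le9\varepsilon V(W^0)$. $\square$

## D. Appendix for the Instantiations

### D.1. Proof of Theorem 5.1

In each case we encode $n\le K$ points at threshold $\rho$ and specify which pairs are declared long.

**Normed spaces.** Join pairs at distance at most $\rho$. Each connected component has diameter at most $K\rho$. Record each point's component and its displacement from a chosen member of that component. Divide the displacement by $\rho$ and round it to a fixed $\gamma/5$-net of the radius-$K$ ball. Such a net exists with at most $(1+10K/\gamma)^q$ elements.

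Declare a pair long if its components differ or its rounded distance exceeds $1+\gamma/2$. Rounding changes a distance by at most $2\gamma/5$, so this is a valid codebook.

**Negative type.** The Johnson–Lindenstrauss lemma gives points $x_i\in\mathbb R^q$, with $q\le C\gamma^{-2}\log K$, such that

$$d_{\mathcal Z}(z_i,z_j)\le\|x_i-x_j\|^2\le(1+\gamma/2)\,d_{\mathcal Z}(z_i,z_j).$$

The gap $1+\gamma$ becomes a Euclidean gap of at least $1+\gamma/8$. Apply the preceding case.

**Doubling spaces.** Choose a maximal $\gamma\rho/5$-separated subset of the points. Record a nearest selected point for every point. For each selected point, list the selected points within distance $(1+\gamma/2)\rho$, including itself. Each list has at most $(2/\gamma)^{Cq}$ entries. Declare a pair long unless its representatives list each other.

**Gaussian covariances.** Put $h=\gamma\rho/(4\sqrt r)$. Clip each $\ln\lambda_s(A^{-1}B)$ to $[-4\rho,4\rho]$. Clipping keeps short pairs short and long pairs long. Knowing the clipped values to within $h$ determines the clipped distance to within $\gamma\rho/4$, which suffices.

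Set $x=e^h$ and $T=\lceil16\sqrt r/\gamma\rceil$. It is enough to know, for every integer $|t|\le T$, how many eigenvalues of $A^{-1}B$ exceed $x^t$. This is the number of positive eigenvalues of the symmetric matrix $x^TB-x^{T+t}A$. By Descartes' rule for real-rooted polynomials, it is determined by the signs of the coefficients of the characteristic polynomial.

Over all pairs, these are $\mathcal O(n^2rT)$ polynomials of degree $\mathcal O(rT)$ in $\mathcal O(nr^2)$ variables, including $x$. A family of $p$ real polynomials of degree at most $\Delta$ in $v$ variables has at most $(Cp\Delta)^v$ sign patterns (Warren, 1968; Pollack & Roy, 1993). Taking logarithms gives the claim.

**Arbitrary spaces.** Every $n$-vertex graph has a subgraph with $\mathcal O(n^{1+1/t})$ edges in which the endpoints of each original edge are at most $2t-1$ steps apart (Althöfer et al., 1993). Record such a subgraph for the graph of pairs at distance at most $\rho$. Declare a pair long if it is more than $2t-1$ steps apart. The triangle inequality shows that this is a $2t$-codebook. $\square$

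### D.2. Proof of Theorem 5.2

**(i)** For every finite metric $d$ and every $\xi>0$, the metric $\sqrt d$ embeds in the $2$-Wasserstein space over $\mathbb R^3$ with distortion at most $1+\xi$ (Andoni et al., 2018).

Let $G$ have no cycle of length at most $g$. For $F\subseteq E(G)$, take the path metric of $G-F$, truncated at $g$. Edges of $F$ have length $g$, and the other edges have length one. Thus $G$ is $\alpha$-shattered whenever $1<\alpha^2<g$. Lemma C.2 gives $B_D(K)=\Omega(|E(G)|)$ for every such $K$-vertex graph and fixed $D<g$.

For $g=3$, use a balanced complete bipartite graph. In general, take $g=\lfloor D\rfloor+1$. The standard random deletion argument gives graphs with $\Omega(K^{1+1/g})$ edges and no cycle of length at most $g$.

**(ii)** We use the following result of Fischer et al. (2002). There is $c_0>0$ such that, for infinitely many $n$, some bipartite graph with $n$ vertices per side is an edge-disjoint union of $t\ge n^{c_0/\log\log n}$ induced matchings, each of size $s\ge c_0n$.

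Take $\lfloor K/2\rfloor$ clients of one kind and $u=\min\{t,\lfloor K/2\rfloor\}$ of another. We show that the complete bipartite graph between them is shattered.

Suppose client $i$ of the first kind must be far from exactly the clients $j\in I_i\subseteq[u]$. Let $A_i$ be the biadjacency matrix of the union of the matchings indexed by $I_i$. Let $P_j$ and $Q_j$ be the diagonal projections onto the rows and columns missed by matching $j$. Set

$$X_i=\begin{pmatrix}A_i&0\\0&0\end{pmatrix},\qquad Y_j=-\begin{pmatrix}0&P_j\\Q_j&0\end{pmatrix}.$$

In $X_i-Y_j$, elimination using $P_j$ and $Q_j$ clears the missed rows and columns of $A_i$. Matching $j$ is induced, so the remaining block is a permutation matrix if $j\in I_i$ and zero otherwise. Hence

$$\operatorname{rank}(X_i-Y_j)=2(n-s)+s\,\mathbf 1[j\in I_i].\tag{7}$$

For $\tau>0$, map a $2n\times2n$ matrix $X$ to a covariance of size $r=4n$:

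$$\Sigma_\tau(X)=G_\tau(X)G_\tau(X)^\top,\qquad G_\tau(X)=\begin{pmatrix}I&e^\tau X\\0&I\end{pmatrix}.$$

The eigenvalues of $\Sigma_\tau(Y)^{-1}\Sigma_\tau(X)$ are the squared singular values of $G_\tau(Y)^{-1}G_\tau(X)=G_\tau(X-Y)$. A singular value decomposition of $X-Y$ splits this matrix into $2\times2$ blocks.

As $\tau\to\infty$, each nonzero singular value of $X-Y$ contributes two log-eigenvalues $\pm(2\tau+\mathcal O(1))$. Each zero singular value contributes zeros. Therefore

$$d^2\big(\Sigma_\tau(X),\Sigma_\tau(Y)\big)=4\tau^2\operatorname{rank}(X-Y)+\mathcal O(\tau).$$

The two ranks in Eq. (7) differ by a factor of at least $1+c_0/2$. Taking $\tau$ large shows that the bipartite graph is $\alpha$-shattered with $\alpha^2=1+c_0/4$. It has $\lfloor K/2\rfloor u$ edges, and Lemma C.2 completes the proof. $\square$
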